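# The Exact Price of Mean-Field Nash Policies for the Weakest Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Emerson, Tavakoli and Kratsios propose a decentralized mean-field Nash policy for minimizing the cost of the weakest agent in a large federated ensemble. We determine the exact factor by which this policy can be improved. When the recurrence matrices are scalar and of the same sign, we find the worst-case ratio to the minimax cost in closed form, for every round length, over all targets, penalties and homogeneous random features. Let $a$ and $b$ be the discounted individual and collective recurrence coefficients. For $|a|,|b|<1$, the supremum of the ratio over all round lengths is $\cosh^2(\operatorname{artanh}a-\operatorname{artanh}b)$. For every other pair $a\ne b$ it is infinite. The coefficients used in their experiments lie in the second regime, and there the ratio grows exponentially with the round length. We also prove sharp bounds for matrix recurrences. The whole factor can be recovered by a policy that is equally decentralized.

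## 1 Introduction

In the federated prediction model of [1], each of $N$ agents controls the output layer of a fixed encoder. An agent's next prediction depends on its own last prediction through a matrix $\theta$, and on the ensemble mean through a matrix $\bar\theta$. The goal is to minimize the *under-performer regret*, the largest expected cost of any agent.

The proposed solution is a decentralized Nash policy. It is motivated by [1, Proposition 1], which identifies Nash equilibria with minimax policies when all agents have the same cost functional. The costs in the prediction model are only permutations of one another, so that proposition does not apply to them. This leaves the following question.

> **By what factor can the weakest agent's cost under the Nash policy be reduced?**

The loss comes from the dynamics. An agent acting alone sees its correction propagate through $\theta$. When all agents make that correction, it propagates through $\theta+\bar\theta$.

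**Contributions.** Theorem 1 gives the exact factor, at every horizon, for scalar recurrences of the same sign. The upper bound allows any dimension and time-varying random features, while the extremal instance has a single decision. Theorem 2 gives the exact horizon-free factor for all scalar recurrences. Theorem 3 treats matrices. Proposition 2 shows that exponential loss already occurs with constant features and a step target.

**Organization of the Paper.** Section 2 describes the model and its large-population limit. Section 3 states the results, and Section 4 evaluates them at the parameters of [1]. Section 5 discusses limitations. The proofs are in the appendices.

### 1.1 Related Work on the Efficiency of Equilibria

**Inefficiency in Mean-Field Games.** The price of anarchy [2] was brought to differential games by Başar and Zhu [3]. The closest work to ours is by Carmona, Graves and Tan [4]. They compute the ratio for a given scalar linear-quadratic mean-field game, characterize when it equals one, and study limits of its coefficients. Cardaliaguet and Rainer [5] bound the additive gap, with constants that depend on the regularity of the data. Incentives that remove the gap are studied in [6]. Thus inefficiency itself is well known. To our knowledge, its exact worst case over control coefficients and targets has not previously been determined for games coupled through the drift.

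**Exact Worst-Case Analysis.** Certifying a price of anarchy by duality is an established method for static games [7, 8]. Recent exact results include a spectral formula for a static pricing game [9] and semidefinite programs for single-controller LQR [10]. Our certificates are inf-sup inequalities, as in Petrov–Galerkin theory [11]. The main work here is to construct an optimal certificate explicitly for every horizon.

**Cooperative Mean-Field Control.** Decentralized policies that approach the social optimum go back to [12]. Separating the mean from the fluctuations is also standard [13]. Proposition 1 adapts these ideas to the present model.

### 1.2 Notation and Conventions

Vectors carry the Euclidean norm and matrices the operator norm. We write $|x|_W^2=x^\top Wx$ and use $0^0=1$. Unless stated otherwise, time sums run over $t=0,\dots,T-1$. A matrix is *scalar* if it is a multiple of the identity, and we then identify it with that number.

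## 2 Preliminaries on the Prediction Game

### 2.1 The Finite Population Model

Fix deterministic targets $y_0,\dots,y_T\in\mathbb R^{d_y}$, penalties $\kappa,\bar\kappa,\gamma>0$, and weights $w_t=e^{-\alpha(T-1-t)}$ with $\alpha\ge0$. Following [1], the predictions and costs are

$$Y^n_{t+1}=\theta Y^n_t+\bar\theta Y^{(N)}_t+Z^n_t\beta^n_t,\qquad Y_0^n=y_0,\qquad Y^{(N)}_t=\frac1N\sum_nY_t^n,$$

$$J_n=\mathbb E\sum_t w_t\Big(\kappa\|y_{t+1}-Y^n_{t+1}\|^2+\bar\kappa\|Y^n_{t+1}-Y^{(N)}_{t+1}\|^2+\gamma\|\beta^n_t\|^2\Big).$$

The features $Z^n_t\in\mathbb R^{d_y\times d_z}$ are square integrable and $\mathcal F_t$-measurable. The controls $\beta_t^n$ are square integrable and $\mathcal F_{t-1}$-measurable, with $\mathcal F_{-1}$ trivial. The under-performer regret is $\mathcal R_\downarrow=\max_nJ_n$.

**Assumption 1 (Two Common Moments).** There are deterministic matrices $M_t$ and linear maps $\Sigma_t$, independent of $N$, such that $\tilde Z^n_t=Z^n_t-M_t$ satisfies

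$$\mathbb E[\tilde Z^n_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\tilde Z_t^{n\top}W\tilde Z^j_t\mid\mathcal F_{t-1}]=\mathbf 1_{n=j}\Sigma_t(W)\quad\text{for all }W.$$

This is [1, Assumption 1] in conditional form. The dynamic programming argument in [1] uses that form, since it treats the features as independent of the current state.

### 2.2 The Nash Policy and the Minimax Policy

Put $\phi=\theta+\bar\theta$. Starting from $\Pi_T=0$, define

$$\begin{aligned}
W_t&=w_t(\kappa+\bar\kappa)I+\Pi_{t+1},& R_t&=\gamma w_tI+\Sigma_t(W_t),& F_t&=R_t+M_t^\top W_tM_t,\\
L_t&=F_t^{-1}M_t^\top W_t\theta,& \Pi_t&=\theta^\top W_t\theta-L_t^\top F_tL_t .
\end{aligned}\tag{1}$$

A deterministic sequence $v=(v_t)$ determines a mean path, a decentralized policy and a reduced cost:

$$m_{t+1}=\phi m_t+M_tv_t,\quad m_0=y_0,\qquad \beta^n_t=v_t-L_t(Y^n_t-m_t),\tag{2}$$

$$\mathcal C(v)=\sum_t\Big(\kappa w_t\|y_{t+1}-m_{t+1}\|^2+|v_t|^2_{R_t}\Big).$$

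A *mean-field Nash policy* is a single agent's best response when $Y^{(N)}$ is replaced by a deterministic path $m$, subject to the consistency condition $\mathbb EY_t=m_t$.

**Proposition 1 (Nash and Minimax Differ in One Matrix).** Under Assumption 1, for a fixed instance:

1. Policy (2) has $\mathcal R_\downarrow=\mathcal C(v)+O(1/N)$.
2. The infimum of $\mathcal R_\downarrow$ over all policies, including centralized ones, is $\min\mathcal C+O(1/N)$.
3. The mean-field Nash policies are exactly the policies (2) with
$$R_tv_t=M_t^\top\pi_t,\qquad \pi_t=\kappa w_t(y_{t+1}-m_{t+1})+\theta^\top\pi_{t+1},\qquad\pi_T=0.\tag{3}$$
The minimizer of $\mathcal C$ is characterized by (3) with $\phi^\top$ in place of $\theta^\top$.

*Proof.* See Appendix A, which also matches (3) with Algorithm 1 of [1]. ∎

Set
$$a=e^{\alpha/2}\theta,\qquad b=e^{\alpha/2}(\theta+\bar\theta),\qquad 
\operatorname{PoA}_T(a,b)=\sup\frac{\mathcal C(v^{\rm Nash})}{\min\mathcal C}.$$
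The supremum is over $d_z$, features satisfying Assumption 1, penalties, targets with $\min\mathcal C>0$, and mean-field Nash policies. Lemma 1 below shows that it depends only on $a,b,T$.

By Proposition 1, $\operatorname{PoA}_T$ is the largest factor by which any policy can improve on the Nash policy as $N\to\infty$. A policy of the same form (2) achieves this improvement.

## 3 Main Results

### 3.1 Scalar Recurrences: The Exact Price

For scalar $a,b$, let
$$A=\sum_t a^{2t},\qquad B=\sum_tb^{2t},\qquad C=\sum_t(ab)^t .$$

**Theorem 1 (The Price at Every Horizon).** Let $a,b$ be scalar with $ab\ge0$, in any dimension $d_y$. Every instance has a unique mean-field Nash policy. If $a=b$ or $T=1$, then $\operatorname{PoA}_T=1$. Otherwise

$$\operatorname{PoA}_T(a,b)=
\begin{cases}
\dfrac{AB}{C^2},&\text{if }(A+B)C\le2AB,\\[3mm]
\dfrac{(B-A)^2}{4(B-C)(C-A)},&\text{if }(A+B)C>2AB.
\end{cases}\tag{4}$$

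In particular,
$$\frac{\max(A,B)}{4C}\le\operatorname{PoA}_T(a,b)\le\frac{\max(A,B)}C.\tag{5}$$

The supremum is approached by deterministic instances with $Z_t^n=0$ for $t\ge1$, $y_0=0$ and $y_{t+1}=\phi^t-\theta^t$. On each of these instances, the exact $N$-agent Nash equilibrium has the same limiting ratio as the mean-field policy.

*Proof.* See Appendices B and C. ∎

The last assertion shows that computing the centralized equilibrium does not remove the loss.

**Theorem 2 (The Horizon-Free Price).** For all scalar $a\ne b$,

$$\sup_{T\ge1}\operatorname{PoA}_T(a,b)=
\begin{cases}
\dfrac{(1-ab)^2}{(1-a^2)(1-b^2)}=\cosh^2(\operatorname{artanh}a-\operatorname{artanh}b),&\text{if }|a|,|b|<1,\\[2mm]
\infty,&\text{otherwise.}
\end{cases}$$

*Proof.* See Appendix D. ∎

Thus, when $\bar\theta\neq0$, the Nash policy has a horizon-free guarantee exactly when both discounted recurrences are stable. The best constant depends only on their hyperbolic distance.

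### 3.2 Matrix Recurrences

For $x=(x_0,\dots,x_{T-1})$ with $x_t\in\mathbb R^{d_y}$, define
$$(D_ax)_t=x_t-a^\top x_{t+1},\qquad x_T=0,$$
and define $D_b$ likewise. Both operators are invertible. For $\lambda\in\mathbb R^T$, write $(\Lambda x)_t=\lambda_tx_t$.

**Theorem 3 (Sharp Matrix Bounds).**

1. For any matrices $a,b$, let $\rho_T=\min_{\lambda}\|I-D_b\Lambda D_a^{-1}\|\in[0,1]$. Then
$$\operatorname{PoA}_T(a,b)\le\frac1{1-\rho_T^2}=\operatorname{PoA}_T(I_j\otimes a,\,I_j\otimes b)\qquad\text{for every }j\ge Td_y,$$
where $1/0=\infty$.
2. For every $d_y\ge2$ and $r,s\ge0$,
$$\sup_{T\ge1,\ \|a\|\le r,\ \|b\|\le s}\operatorname{PoA}_T(a,b)=
\begin{cases}\sec^2(\arcsin r+\arcsin s),&\text{if }r^2+s^2<1,\\ \infty,&\text{otherwise.}\end{cases}$$

*Proof.* See Appendix D. ∎

Part 1 is a convex program in $T$ variables, and it is exact once the recurrence is copied over enough output channels. Part 2 shows that a uniform contraction bound, which suffices for scalars, does not suffice for matrices. For $r=s$, the threshold falls from $1$ to $1/\sqrt2$.

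## 4 Numerical Consequences

The experiments in [1] use $\bar\theta=1-\theta$, $\theta\in\{0.7,0.9\}$ and $\alpha\in\{0.01,0.1\}$. In all four cases $b=e^{\alpha/2}>1$ and $ab=e^\alpha\theta<1$. Hence (5) gives
$$\operatorname{PoA}_T=\Theta(e^{\alpha T}).$$
Even with $\alpha=0$, formula (4) gives $\operatorname{PoA}_T\sim T(1-\theta)/(1+\theta)$. The table evaluates (4) at $\theta=0.7$.

| | $T=1$ | $T=4$ | $T=8$ | $T=32$ | $T=100$ |
|---|---|---|---|---|---|
| $\alpha=0.01$ | 1 | 1.15 | 1.60 | 6.38 | 29.1 |
| $\alpha=0.1$ | 1 | 1.16 | 1.71 | 25.0 | $2.34\times10^4$ |

The price is moderate for the round lengths $T\le8$ tested in [1], and large for longer rounds. Its exponential growth does not require time-varying features.

**Proposition 2 (Exponential Loss on a Step Target).** Let $d_y=d_z=1$, $\theta+\bar\theta=1$ and $\vartheta=e^\alpha\theta\in[0,1)$. Take $Z^n_t\equiv1$, $y_0=0$, $y_t=1$ for $t\ge1$, and $\kappa/\gamma=(1-\vartheta)/(2T)$. Then
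$$\frac{\mathcal C(v^{\rm Nash})}{\min\mathcal C}\ge\frac{1-\vartheta}{2eT}\,e^{\alpha(T-1)}.$$

*Proof.* See Appendix D. ∎

## 5 Conclusions, Limitations, and Future Work

Feeding the ensemble mean back into the predictions separates the Nash policy from the minimax policy, and Theorems 1–3 measure the largest possible separation. Replacing $\theta^\top$ by $(\theta+\bar\theta)^\top$ in (3) removes it up to $O(1/N)$, with no further communication. The resulting policy need not be an equilibrium, so it requires agents that follow the protocol.

Our ratios concern expected costs in the large-population limit, with targets known within a round, as in [1]. Assumption 1 excludes persistent encoder randomness that an agent can learn from its past. We leave open a closed form at finite horizons when $ab<0$, and the exact price of a fixed matrix pair without copied channels.

## Appendix A. Proof of the Large-Population Reduction

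*Proof of Proposition 1.* Let a superscript $N$ denote the solution of (1) with $\Sigma_t$ replaced by $(1-1/N)\Sigma_t$. Backward induction shows that $\Pi_t^N\succeq0$ and $R^N_t\succeq\gamma w_tI$. It also shows that all these matrices are within $O(1/N)$ of those in (1).

For any policy, put
$$X^n_t=Y^n_t-Y^{(N)}_t,\qquad \tilde\beta^n_t=\beta^n_t-\bar\beta_t,\qquad \xi^n_t=\tilde Z^n_t\beta^n_t,$$
where $\bar\beta_t$ and $\bar\xi_t$ denote population averages. Then
$$X^n_{t+1}=\theta X^n_t+M_t\tilde\beta^n_t+\xi_t^n-\bar\xi_t.$$
Assumption 1 gives
$$\frac1N\sum_n\mathbb E|\xi_t^n-\bar\xi_t|_W^2=\Big(1-\frac1N\Big)\frac1N\sum_n\mathbb E|\beta^n_t|^2_{\Sigma_t(W)}.$$
Completing the square therefore yields
$$\frac1N\sum_n\mathbb E\Big[|X^n_{t+1}|^2_{W_t^N}+\gamma w_t\|\beta^n_t\|^2\Big]
=\mathbb E|\bar\beta_t|^2_{R^N_t}+\frac1N\sum_n\mathbb E\Big[|X^n_t|^2_{\Pi^N_t}+|\tilde\beta^n_t+L^N_tX^n_t|^2_{F^N_t}\Big].$$
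Sum over $t$, using $X_0^n=0$ and $\Pi^N_T=0$:
$$\frac1N\sum_nJ_n=\mathbb E\sum_t\Big[\kappa w_t\|y_{t+1}-Y^{(N)}_{t+1}\|^2+|\bar\beta_t|_{R^N_t}^2+\frac1N\sum_n|\tilde\beta^n_t+L^N_tX^n_t|^2_{F^N_t}\Big].\tag{6}$$

Under (2), the first and second moments of $(Y_t^n)_n$ obey a permutation-invariant recursion, so all $J_n$ are equal. Each agent's second moments are bounded uniformly in $N$. The error $\delta_t=Y^{(N)}_t-m_t$ satisfies
$$\delta_{t+1}=(\phi-M_tL_t)\delta_t+\bar\xi_t.$$
Hence $\mathbb E\delta_t=0$ and $\mathbb E\|\delta_t\|^2=O(1/N)$. Since $\bar\beta_t=v_t-L_t\delta_t$ and $\tilde\beta^n_t=-L_tX^n_t$, identity (6) proves part 1.

For an arbitrary policy, Jensen's inequality in (6) gives
$$\mathcal R_\downarrow\ge(1-O(1/N))\,\mathcal C(\mathbb E\bar\beta),$$
uniformly over policies. Together with part 1, this proves part 2.

For part 3, fix a path $m$ and consider one agent, with $m'_t=\mathbb EY_t$ and $v_t=\mathbb E\beta_t$. Then $m'_{t+1}=\theta m_t'+\bar\theta m_t+M_tv_t$. The same completion of squares writes its cost as
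$$\sum_t\Big[\kappa w_t\|y_{t+1}-m'_{t+1}\|^2+\bar\kappa w_t\|m'_{t+1}-m_{t+1}\|^2+|v_t|_{R_t}^2+\mathbb E|\beta_t-v_t+L_t(Y_t-m'_t)|_{F_t}^2\Big].$$
For every $v$, the last term can be made zero. The remaining expression is strictly convex in $v$, and its first-order condition at $m'=m$ is (3). Differentiating $\mathcal C$ gives the same condition with $\phi^\top$. ∎

**Relation to Algorithm 1 of [1].** In the notation of that paper, $\Lambda_1=\Pi$, $G_1=-L$, $\overline Y=m$ and
$$(\Lambda_1+\Lambda_2)(t)\,m_t+\chi_1(t)=-\theta^\top\pi_t.$$
This correspondence corrects three misprints: the missing factors $w_t$ in $Q_1$ and $\bar\kappa$ in $Q_2$, and the sign of $\kappa\bar\theta$ in the third term of $\varphi_2$. The affected terms vanish at times when $Z_t=0$. The lower bounds in Theorems 1 and 2 therefore also hold for the recursions as printed.

## Appendix B. Normal Form and Proof of the Lower Bound

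Let $S$ be block diagonal with blocks $S_t=\kappa w_tM_tR_t^{-1}M_t^\top\succeq0$. Define
$$g_t=\sqrt{\kappa w_t}\,(y_{t+1}-\phi y_t),\qquad\|x\|_a^2=\|D_ax\|^2+\langle x,Sx\rangle,$$
and define $\|x\|_b$ likewise.

**Lemma 1 (Normal Form).** Mean-field Nash policies correspond to solutions $p$ of
$$(D_b^\top D_a+S)p=g.\tag{7}$$
Moreover,
$$\mathcal C(v^{\rm Nash})=\|p\|_a^2,\qquad\min\mathcal C=\max_{x\ne0}\frac{\langle g,x\rangle^2}{\|x\|_b^2}.\tag{8}$$
Every $g$ and every block-diagonal $S\succeq0$ arise from a deterministic instance.

*Proof.* Put $\varepsilon_t=\sqrt{\kappa w_t}(y_{t+1}-m_{t+1})$ and $p_t=\pi_t/\sqrt{\kappa w_t}$. Equations (2) and (3) become $D_b^\top\varepsilon=g-Sp$ and $\varepsilon=D_ap$. Also $|v_t|^2_{R_t}=p_t^\top S_tp_t$. This gives (7) and the Nash cost.

In the same way, the minimizer corresponds to the solution of $(D_b^\top D_b+S)q=g$ and has cost $\|q\|_b^2$. Cauchy–Schwarz for $\|\cdot\|_b$ gives (8).

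To realize $(S,g)$, take $Z^n_t=(\gamma S_t/\kappa)^{1/2}$ and define the targets recursively from $g$. ∎

**The One-Decision Instances.** Let $a\neq b$ be scalar and $T\ge2$, and work in one coordinate. Take a deterministic $Z_0\ne0$, and $Z_t=0$ for $t\ge1$. Let $y_0=0$ and $y_{t+1}=\phi^t-\theta^t$. Both policies use zero controls after time $0$. Put
$$u=Z_0v_0,\qquad\eta=\frac\gamma{\kappa Z_0^2},\qquad(\tilde A,\tilde B,\tilde C)=(\eta+A,\eta+B,\eta+C).$$
With $r_a=(a^t)_t$ and $r_b=(b^t)_t$,
$$\frac{\mathcal C}{\kappa w_0}=\|(1-u)r_b-r_a\|^2+\eta u^2=\tilde B(1-u)^2-2\tilde C(1-u)+\tilde A .$$
The minimum is $(\tilde A\tilde B-\tilde C^2)/\tilde B>0$.

Condition (3) reads $\eta u=C-A-uC$. If $\tilde C\ne0$, this gives $1-u=\tilde A/\tilde C$, with value $\tilde A(\tilde A\tilde B-\tilde C^2)/\tilde C^2$. Consequently,
$$\operatorname{PoA}_T(a,b)\ge f(\eta):=\frac{(\eta+A)(\eta+B)}{(\eta+C)^2}\qquad(\eta>0,\ \eta\neq-C).\tag{9}$$

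Now assume $ab\ge0$, so that $C>0$. The derivative $f'$ has the sign of $1/\tilde A+1/\tilde B-2/\tilde C$, which is the sign of
$$(A+B)C-2AB-\eta\Delta,\qquad\Delta=A+B-2C>0.$$
Thus $f$ is maximized on $[0,\infty)$ at
$$\eta^*=\frac{[(A+B)C-2AB]_+}{\Delta}.$$
If $\eta^*>0$, then at $\eta^*$ we have $\tilde A=(B-A)(C-A)/\Delta$, $\tilde B=(B-A)(B-C)/\Delta$ and $f=(\tilde A+\tilde B)^2/(4\tilde A\tilde B)$. In both cases $f(\eta^*)$ is the right side of (4).

To deduce (5) from (4), assume by symmetry that $A\le C<B$. Then $f\le\tilde B/\tilde C\le B/C$. In the first case of (4), we have $C\le2A$, so $f(\eta^*)\ge B/(2C)$. In the second case, use $(B-A)/(B-C)\ge1$ and $(B-A)/(C-A)\ge B/C$.

Finally, consider the $N$-agent game on the same instance. With $u^n=Z_0\beta_0^n$ and average $\bar u$,
$$\frac{J_n}{\kappa w_0}=\|(1-\bar u)r_b-r_a-(u^n-\bar u)r_a\|^2+\frac{\bar\kappa}{\kappa}A(u^n-\bar u)^2+\eta(u^n)^2.$$
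Let $r^N=(1-1/N)r_a+r_b/N$. Since $\langle r^N,r_a\rangle>0$, subtracting the average first-order condition from the $n$-th one forces $u^n=\bar u$. The average condition then gives
$$\bar u=\frac{\langle r^N,r_b-r_a\rangle}{\eta+\langle r^N,r_b\rangle}\longrightarrow\frac{C-A}{\eta+C}.$$
This proves the last assertion of Theorem 1.

## Appendix C. Proof of the Matching Upper Bound

For $c\in(0,1]$, call $\lambda\in\mathbb R^T$ a *$c$-certificate* if
$$2\lambda_t\ge c(1+\lambda_t^2)\quad\text{for all }t,\tag{10}$$
$$2\langle D_ax,D_b\Lambda x\rangle\ge c\big(\|D_ax\|^2+\|D_b\Lambda x\|^2\big)\quad\text{for all }x.\tag{11}$$

**Lemma 2 (Certificates Bound the Price).** If a $c$-certificate exists, then every instance has a unique mean-field Nash policy and $\operatorname{PoA}_T\le c^{-2}$.

*Proof.* Multiply (10) by $x_t^\top S_tx_t$, sum over $t$, and add (11). This gives
$$\langle(D_b^\top D_a+S)x,\Lambda x\rangle\ge\frac c2\big(\|x\|_a^2+\|\Lambda x\|_b^2\big)\ge c\|x\|_a\|\Lambda x\|_b.$$
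So the matrix in (7) is invertible. Testing (8) with $\Lambda p$ gives $\min\mathcal C\ge c^2\|p\|_a^2$. ∎

*Proof of Theorem 1.* If $a=b$ or $T=1$, then $D_a=D_b$ and $\lambda\equiv1$ is a $1$-certificate. Otherwise, we must construct a certificate for $c=f(\eta^*)^{-1/2}$.

Inequality (11) splits over coordinates, so we may take $d_y=1$. The substitution $x_t\mapsto(-1)^tx_t$ changes the signs of both $a$ and $b$. Replacing $\lambda_t$ by $1/\lambda_t$ exchanges $a$ and $b$. Hence we may assume $0\le a<b$. The case $a=0$ follows by letting $a\downarrow0$, because $c$ is continuous there and (10) confines $\lambda$ to $[c/2,2/c]^T$.

So assume $0<a<b$ and $T\ge2$, and set $\eta=\eta^*$.

**Step 1: Normalization.** Put
$$\mu_t=\frac{a^t}{\sqrt{\tilde A}},\qquad\nu_t=\frac{b^t}{\sqrt{\tilde B}},\qquad z_t=\frac{\nu_t}{\mu_t},\qquad c=\frac{\tilde C}{\sqrt{\tilde A\tilde B}}\in(0,1).$$
The sequence $z_t$ is strictly increasing. Let $k\in(0,c)$ solve $c(1+k^2)=2k$. Then (10) says exactly that $\lambda_t\in[k,1/k]$. We will also use $1-ck=(c-k)/k$.

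Optimality of $\eta$ gives
$$c(z_0+1/z_0)=\tilde C/\tilde B+\tilde C/\tilde A\le2,$$
with equality if $\eta>0$. Since $\tilde A<\tilde C$, it follows that
$$k\le z_0<c,\qquad\text{and }z_0=k\text{ if }\eta>0.\tag{12}$$

**Step 2: The Multipliers.** Define $P_t,Q_t$ for $0\le t\le T+1$ by $P_T=Q_T=0$ and
$$P_t-aP_{t+1}=\nu_t-c\mu_t,\qquad Q_t-bQ_{t+1}=c\nu_t-\mu_t\qquad(0\le t\le T).\tag{13}$$
For $t<T$,
$$\mu_tP_t=\sum_{j=t}^{T-1}\mu_j^2(z_j-c),\qquad\nu_tQ_t-\mu_tP_t=\sum_{j=t}^{T-1}\mu_j^2(cz_j^2-2z_j+c).\tag{14}$$

Both sums vanish when they start at $j=0$ and the first term is given weight $1+\eta$. By (12), the terms of each sum are first nonpositive and then positive. The first term of the first sum is strictly negative. Hence
$$P_t>0,\qquad\nu_tQ_t\ge\mu_tP_t\qquad(1\le t<T).\tag{15}$$
The vanishing of the weighted sums also gives
$$\begin{aligned}
P_0&=\eta\mu_0(c-z_0),& aP_1&=(1+\eta)\mu_0(c-z_0),\\
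Q_0&=\eta\mu_0(1-cz_0),& bQ_1&=(1+\eta)\mu_0(1-cz_0).
\end{aligned}$$

Define
$$\lambda_0=\frac1{z_0},\qquad\lambda_t=\frac{Q_t}{P_t}\quad(1\le t<T),\qquad \ell=\frac{b\lambda_1}a=\frac{1-cz_0}{c-z_0}>1.$$
By (12), $1<\lambda_0\le1/k$. If $\eta>0$, then $\ell=1/k=\lambda_0$. If $\eta=0$, then $P_0=Q_0=0$. In both cases $Q_0=\lambda_0P_0$.

The next three steps prove
$$k\le\lambda_t\le\lambda_1\le\lambda_0\qquad(1\le t<T),\tag{16}$$
which implies (10).

**Step 3: $\lambda_t\ge k$.** If $z_t\le1/k$, then (15) gives $\lambda_t\ge1/z_t\ge k$. Otherwise, for all $j\ge t$,
$$(cz_j-1)-k(z_j-c)=(c-k)(z_j-1/k)>0,\qquad z_j-c>0.$$
Since $b>a$,
$$Q_t=\sum_{j=t}^{T-1}b^{j-t}\mu_j(cz_j-1)\ge k\sum_{j=t}^{T-1}a^{j-t}\mu_j(z_j-c)=kP_t.$$

**Step 4: $\lambda_1\le\lambda_0$.** If $\eta>0$, then $\lambda_1=(a/b)\lambda_0$. If $\eta=0$, then
$$\frac{\lambda_1}{\lambda_0}=\frac{a(1-C/B)}{b(C/A-1)},$$
so we need
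$$\frac{a+b}C\le\frac aB+\frac bA.\tag{17}$$
Let $K_j(x)=1+x+\dots+x^{j-1}$. Differentiating $1/K_T=(1-x)/(1-x^T)$ twice gives
$$\Big(\frac1{K_T}\Big)''=\frac{Tx^{T-2}}{K_T^3}\sum_{j=1}^{T-1}K_jK_{T-j}\ge0\qquad(x>0).$$
Apply Jensen's inequality to $1/K_T$ at the points $b^2,a^2$, with weights $a/(a+b)$ and $b/(a+b)$. Their weighted mean is $ab$, so we obtain (17).

**Step 5: $\lambda_t\le\lambda_1$.** Put $U=Q-\lambda_1P$. Then $U_1=U_T=0$, and $U_0\ge0$ by Step 4. Since $P_{T-1}>0$, we have $z_T>c$. Using $\ell>1$ in (13),
$$bU_{T+1}=\mu_T\big[\ell(z_T-c)-(cz_T-1)\big]>\mu_T(1-c)(1+z_T)>0.$$

Suppose that $U_j>0$ for some $1<j<T$. The sequence $U_t'=U_t-aU_{t+1}$ then satisfies
$$U_0'\ge0,\qquad\sum_{t=1}^{j-1}a^tU'_t<0,\qquad\sum_{t=j}^{T-1}a^tU'_t>0,\qquad U'_T<0.$$
So $b^tU'_t$ has a strict decrease, a later strict increase, and a still later strict decrease. It follows that $U''_t=U'_t-bU'_{t+1}$ changes sign at least twice on $0\le t<T$.

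By (13), however, $U''_t$ is a linear combination of $a^t$ and $b^t$, so $U''_t/a^t$ is monotone. This contradiction proves (16).

**Step 6: Positivity.** Inequality (11) says that the symmetric tridiagonal matrix
$$H=D_a^\top D_b\Lambda+\Lambda D_b^\top D_a-cD_a^\top D_a-c\Lambda D_b^\top D_b\Lambda$$
is positive semidefinite. Its off-diagonal entries are
$$H_{t,t+1}=-a\,\omega\Big(\lambda_t,\frac ba\lambda_{t+1}\Big),\qquad\omega(x,y)=x+y-c(1+xy).$$

By (16), the argument of $\omega$ lies in $[k,\lambda_0]\times[k,\ell]$. We have $\omega(k,k)=\omega(\lambda_0,\ell)=0$. The other two corner values are nonnegative because $1-ck>0$. Since $\omega$ is affine in each variable, it is nonnegative on the whole rectangle. Thus
$$H_{t,t+1}\le0,\qquad H_{01}=0,\qquad H_{00}=2\lambda_0-c(1+\lambda_0^2)\ge0.$$

Now restrict all sequences to $0\le t<T$, so that $\Lambda P=Q$. By (13),
$$D_bQ-cD_aP=-(1-c^2)\mu,\qquad D_aP-cD_bQ=(1-c^2)\nu.$$
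The vectors $D_a^\top\mu$ and $D_b^\top\nu$ vanish except at $t=0$, where they equal $\mu_0$ and $\nu_0$. As $\lambda_0\nu_0=\mu_0$,
$$HP=(1-c^2)\big(\Lambda D_b^\top\nu-D_a^\top\mu\big)=0.$$
Use this equation to eliminate the diagonal entries $H_{tt}$ for $t\ge1$. This gives the classical ground-state representation
$$x^\top Hx=H_{00}x_0^2+\sum_{t=1}^{T-2}(-H_{t,t+1})P_tP_{t+1}\Big(\frac{x_t}{P_t}-\frac{x_{t+1}}{P_{t+1}}\Big)^2\ge0.$$
So $\lambda$ is a $c$-certificate. Lemma 2 and (9) now give (4). ∎

## Appendix D. Proofs of the Remaining Results

*Proof of Theorem 2.* Let $|a|,|b|<1$. Take the constant multiplier
$$\lambda=\sqrt{\frac{1-a^2}{1-b^2}},\qquad c=\frac{\sqrt{(1-a^2)(1-b^2)}}{1-ab}.$$
Then
$$d:=2\lambda-c(1+\lambda^2)=\frac{\lambda(a-b)^2}{1-ab}\ge0,$$
which is (10). Expanding gives
$$2\lambda\langle x-ax',x-bx'\rangle-c\|x-ax'\|^2-c\lambda^2\|x-bx'\|^2=d\big(\|x\|^2-\|x'\|^2\big).$$
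Summing with $(x,x')=(x_t,x_{t+1})$ proves (11), so $\operatorname{PoA}_T\le c^{-2}$. Letting $\eta\downarrow0$ and $T\to\infty$ in (9) gives the matching lower bound.

In the remaining cases, the symmetry of (9) lets us assume $|a|\le|b|$ and $|b|\ge1$. If $|a|<|b|$, then $B/A\to\infty$. Since $|C|<\sqrt{AB}$,
$$f(\sqrt{AB})\ge\frac{(\sqrt A+\sqrt B)^2}{4\sqrt{AB}}\longrightarrow\infty.$$
If $a=-b$, take $T=2$. Then $C=1-b^2\le0$, and $f(\eta)\to\infty$ as $\eta\downarrow-C$. ∎

**Lemma 3 (Subspace Lower Bound).** Let $V=V_0\times\dots\times V_{T-1}$ be a product of subspaces of $\mathbb R^{d_y}$, and let $0\ne p\in V$. Then
$$\frac1{\operatorname{PoA}_T(a,b)}\le\max_{0\ne x\in V}\frac{\langle D_ap,D_bx\rangle^2}{\|D_ap\|^2\|D_bx\|^2}.$$

*Proof.* Let $S_t$ be $K$ times the orthogonal projection onto $V_t^\perp$, and let $g=D_b^\top D_ap\neq0$. Then $p$ solves (7) and has cost $\|D_ap\|^2$.

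By (8), $\min\mathcal C=\max_x(2\langle g,x\rangle-\|x\|_b^2)$. As $K\to\infty$, the maximizers stay bounded and their distance to $V$ tends to zero. Hence $\min\mathcal C$ tends to $\max_{0\ne x\in V}\langle g,x\rangle^2/\|D_bx\|^2$. ∎

*Proof of Theorem 3, part 1.* Write $\rho=\rho_T$. Taking $\lambda=0$ shows that $\rho\le1$. Suppose $\rho<1$, and let $\lambda$ be a minimizer. The diagonal blocks of $I-D_b\Lambda D_a^{-1}$ are $(1-\lambda_t)I$. Hence
$$|1-\lambda_t|\le\rho,\qquad\|D_ax-D_b\Lambda x\|\le\rho\|D_ax\|.$$
Squaring shows that $\lambda/c$ is a $c$-certificate for $c=\sqrt{1-\rho^2}$. This gives the upper bound. It also covers the copied system, since copying channels does not change $\rho$.

For the lower bound, we may assume $\rho>0$. By duality of the operator and trace norms, there is a matrix $X$ of trace norm one with $\operatorname{tr}X=\rho$ that is orthogonal to every $D_b\Lambda D_a^{-1}$. Its singular value decomposition gives
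$$X=\sum_{i=1}^{Td_y}h^i(\varepsilon^i)^\top,\qquad\sum_i\|h^i\|^2=\sum_i\|\varepsilon^i\|^2=1.$$

Stack these vectors into unit vectors $h,\varepsilon$ of the system with $j$ channels, padding with zeros. In that system, put $p=D_a^{-1}\varepsilon$ and $V_t=\mathbb Rp_t$. Then $\langle h,\varepsilon\rangle=\rho$ and $h\perp D_bV$. So the projection of $\varepsilon$ onto $D_bV$ has squared norm at most $1-\rho^2$. Lemma 3 completes the proof. ∎

*Proof of Theorem 3, part 2.* First let $r^2+s^2<1$. Put $\sigma=\arcsin r$ and $\tau=\arcsin s$, so that $\sigma+\tau<\pi/2$. For a nonzero solution $p$ of (7), consider
$$\zeta=(p,S^{1/2}p),\qquad\zeta_a=(D_ap,S^{1/2}p),\qquad\zeta_b=(D_bp,S^{1/2}p).$$
Since $\|\zeta_a-\zeta\|\le r\|\zeta\|$, the angle between $\zeta_a$ and $\zeta$ is at most $\sigma$. Likewise, the angle between $\zeta_b$ and $\zeta$ is at most $\tau$. Therefore
$$\langle g,p\rangle=\langle\zeta_a,\zeta_b\rangle\ge\cos(\sigma+\tau)\|p\|_a\|p\|_b,$$
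and (8) gives the upper bound.

For sharpness, use two coordinates and identify them with $\mathbb C$. Let $a^\top$ and $b^\top$ be multiplication by $1-e^{i\sigma}\cos\sigma$ and $1-e^{-i\tau}\cos\tau$. Their norms are $r$ and $s$. In Lemma 3, take $V_t=\mathbb R$ and $p_t=1$. Then
$$\|D_ap\|^2=T\cos^2\sigma+O(1),\qquad(D_b^\top D_ap)_t=e^{i(\sigma+\tau)}\cos\sigma\cos\tau\quad(1\le t\le T-2).$$
For real $x$,
$$\|D_bx\|^2=\sum_t\big[(1-s^2)x_t^2+s^2(x_t-x_{t+1})^2\big]\ge\|x\|^2\cos^2\tau.$$
By Cauchy–Schwarz, the maximum in Lemma 3 is at most
$$\frac{\|\operatorname{Re}D_b^\top D_ap\|^2}{\|D_ap\|^2\cos^2\tau}=\cos^2(\sigma+\tau)+O(1/T).$$
This proves the finite case. If $r^2+s^2\ge1$, apply it to $r'\le r$ and $s'\le s$ with $r'^2+s'^2\uparrow1$. ∎

*Proof of Proposition 2.* Put $s=\kappa/\gamma$, $x_t=1-m_t$ and $q_t=\pi_t/(\kappa w_t)$. Equations (2) and (3) become
$$q_t=x_{t+1}+\vartheta q_{t+1},\qquad x_{t+1}=x_t-sq_t,\qquad x_0=1,\quad q_T=0.$$
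Backward induction gives $q_t=h_tx_{t+1}$, where
$$h_{T-1}=1,\qquad h_t=1+\frac{\vartheta h_{t+1}}{1+sh_{t+1}}\in\Big[1,\frac1{1-\vartheta}\Big].$$
Thus $x_{t+1}=x_t/(1+sh_t)$, and
$$x_T^2\ge\Big(1+\frac1{2T}\Big)^{-2T}\ge e^{-1}.$$
The Nash cost is therefore at least $\kappa/e$. The choice $v=(1,0,\dots,0)$ tracks the target exactly and costs $\gamma e^{-\alpha(T-1)}$. Dividing gives the claim. ∎
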